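# What a weak shadow variable reveals: a staircase of bounds as relevance vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

A shadow variable may be weak because it is incomplete, or because its correlation $\rho$ with the outcome is small. We show that the second weakness turns into the first when the response mechanism is nonparametric. We consider a scalar outcome with all moments finite, no covariates, and a shadow variable equal to a multiple of the outcome plus independent noise. The odds of nonresponse have a known upper bound and slowly growing total variation, and the target is the mean of a function of bounded variation.

Let $\rho=n^{-a}$, with $1/(2a)$ not an integer. Under smooth noise the best confidence interval converges to the bounds implied by the first $\lfloor 1/(2a)\rfloor$ moments of the missing outcomes, even if the shadow variable is complete. If the noise density has an edge of order $\kappa$, this staircase persists for $a>1/\kappa$ and collapses to a point for $a<1/\kappa$. Exponential noise therefore permits consistent estimation for every $a<1$. For Gaussian noise, $\rho=n^{-o(1)}$ bounded away from one, and a regular outcome on an interval, we find the optimal length for a distribution function, with its constant. One pair of linear programs attains all these limits without knowing $\rho$ or the noise law.

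**Keywords:** Honest confidence interval · Markov moment problem · Missing not at random · Partial identification · Weak identification.

## 1. Introduction

Suppose an outcome $Y$ is recorded only when $R=1$, and the chance of recording it depends on its value. A shadow variable $Z$ is always recorded, is associated with $Y$, and is independent of $R$ given $Y$. If $Z$ is complete for $Y$, the outcome law is identified without a parametric response model (d'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016).

Two recent papers call such a variable weak, in different senses. Chen, Simchi-Levi and Xiong (2026) give up completeness and compute sharp bounds by linear programming. Bücker (2026) keeps identification and lets a relevance parameter $\rho$ tend to zero in
$$Z=\rho S+(1-\rho^2)^{1/2}\nu, \tag{1}$$
where $S$ is the standardized outcome noise and $\nu$ is independent noise. He credits the drifting viewpoint to Nakano and Hoshino, and regards the two notions as distinct, since one concerns identification and the other information. With a logistic response model, or a representer linear in $Z$, he finds that the signal is proportional to $\rho$ and the critical relevance is $n^{-1/2}$.

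Both devices use $Z$ through a linear moment. We ask what the whole law of $Z$ reveals as $\rho$ vanishes, when neither device is available. In the model of Section 2 the answer has three parts.

First, under smooth noise a shadow variable of relevance $n^{-a}$ is worth exactly $k=\lfloor1/(2a)\rfloor$ moments of the missing outcomes, except at the jumps of $k$ (Theorem 4.1). For an outcome in $[0,1]$, these moments are what an infinite sample would reveal about it through the incomplete shadow variable $\operatorname{Bin}(k,Y)$. The two kinds of weakness thus lead to the same bounds.

Second, $\rho$ alone does not measure the strength of a shadow variable. If the target is the mean of a polynomial of degree $d$ and the noise has order $\kappa$, the critical relevance is
$$n^{-1/\min(2d,\kappa)} \tag{2}$$
(Corollary 4.1). Here $d=\infty$ for a target that is not polynomial, and $\kappa=\infty$ for smooth noise.

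Third, when the noise is Gaussian and relevance decays more slowly than any power, infinitely many steps are climbed. For a regular bounded outcome, the best interval for a distribution function then has length asymptotic to an explicit constant times $\{\log\rho^{-2}+\log\log n\}/\log n$ (Theorem 5.1).

Section 3 constructs the interval that attains these limits. Section 4 establishes the staircase and compares it with earlier work, and Section 5 treats slowly vanishing relevance. The longer proofs are in the appendix.

## 2. Model, relevance, and moment bounds

### 2.1 The model

We observe $n$ independent copies of $(Z,R,RY)$, with $Z\perp\!\!\!\perp R\mid Y$. Write
$$\omega(y)=\frac{\operatorname{pr}(R=0\mid Y=y)}{\operatorname{pr}(R=1\mid Y=y)},\qquad \mu(dy)=\operatorname{pr}(Y\in dy,\,R=1).$$
The inverse weight is $1+\omega$, and the missing outcomes have measure $\omega\mu$. For a fixed function $\psi$ of bounded variation, the target is
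$$\beta(\omega)=E\psi(Y)=\int(1+\omega)\psi\,d\mu .$$
This covers distribution functions, and moments of a bounded outcome.

Fix a known $L<\infty$ and let
$$\Omega_n=\{\omega:\ 0\le\omega\le L,\ \operatorname{TV}(\omega)\le\log n\},$$
where TV is total variation. The model $\mathcal P_n$ consists of all laws that satisfy exclusion and have odds in $\Omega_n$. It leaves the law of $Z$ given $Y$ unrestricted. An interval $C_n$ is *honest at level* $1-\alpha$ if its smallest coverage probability over $\mathcal P_n$ has lower limit at least $1-\alpha$.

### 2.2 The drifting sequence

Coverage is required throughout $\mathcal P_n$. Length is evaluated at a true law $P$ of the form (1), with odds $\omega_0$ and target $\beta_0$.

**Condition 2.1 (Outcome and response).** The law of $(Y,R)$ is fixed. The outcome is nondegenerate with all moments finite. The odds $\omega_0$ have bounded variation, and $0<\inf\omega_0\le\sup\omega_0<L$.

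Without covariates, $S$ is the standardized outcome. We take $\rho=\rho_n>0$ with $\limsup\rho_n<1$. An increasing affine transformation of $Z$ turns (1) into
$$Z=bY+\nu,\qquad b=b_n\asymp\rho_n,$$
where $\nu$ is independent of $(Y,R)$ and has a fixed distribution function $G$.

**Condition 2.2 (Order of the noise).** The noise has all moments finite and a density $g$. On the set where $g>0$, the density is smooth and satisfies $|g^{(j)}|\le C_j\ell^jg$ for every $j$. One of the following holds.

1. *Smooth noise*, $\kappa=\infty$: $g>0$ on $\mathbb R$, and $\ell(z)=1+|z|$.
2. *An edge of order* $\kappa\in(0,\infty)$: after a shift, $g>0$ exactly on $(0,\infty)$, $g(z)\sim cz^{\kappa-1}$ as $z\downarrow0$ for some $c>0$, and $\ell(z)=z+1/z$.

Gaussian and logistic noise are smooth. Gamma noise with shape $\kappa$ has order $\kappa$. In these examples the characteristic function has no zeros, so $\beta_0$ is point identified for every $\rho>0$.

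### 2.3 The bounds implied by finitely many moments

Put $\Delta_\omega=(\omega-\omega_0)\mu$. For an integer $k\ge0$ define
$$\Omega^{(k)}=\Big\{\omega\text{ measurable}:\ 0\le\omega\le L,\ \int y^j\,d\Delta_\omega=0\text{ for }0\le j\le k\Big\},\qquad \mathcal I_k=\beta(\Omega^{(k)}).$$
Finding $\mathcal I_k$ is an instance of Markov's moment problem (Krein and Nudelman, 1977). The set $\mathcal I_0$ gives the bounds available without a shadow variable.

If $Y\in[0,1]$, then $\mathcal I_k$ is also the identified set, under $\omega\le L$, for a shadow variable with conditional law $\operatorname{Bin}(k,Y)$. The reason is that the binomial probabilities span the polynomials of degree at most $k$.

Let $d$ be the least degree of a polynomial that equals $\psi$ almost everywhere under $\mu$, with $d=\infty$ if there is none.

**Proposition 2.1 (The moment bounds).** *Under Condition 2.1, $\mathcal I_k$ is a compact interval $[\underline\beta_k,\overline\beta_k]$. The members of $\Omega^{(k)}$ with bounded variation give a dense subset of it. It is a single point if and only if $k\ge d$.*

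*Proof.* The set $\Omega^{(k)}$ is convex and weakly compact in $L^2(\mu)$, and $\beta$ is affine and weakly continuous. This gives the first claim.

Let $m(u)=(\int y^ju\,d\mu)_{0\le j\le k}$. Step functions are dense in $L^2(\mu)$ and the range of $m$ is finite-dimensional, so $m$ has a linear right inverse $\Gamma$ taking values in the step functions. Given $\omega\in\Omega^{(k)}$, take step functions $0\le u_i\le L$ converging to $\omega$ in $L^2(\mu)$. For $0<\eta<1$ set
$$\omega_i=\eta\omega_0+(1-\eta)\{u_i-\Gamma m(u_i-\omega)\}.$$
These functions have bounded variation and the required moments. The correction tends to zero uniformly, so they lie in $[0,L]$ for large $i$. Letting $i\to\infty$ and then $\eta\downarrow0$ proves density.

If $k\ge d$, the constraints fix $\beta$. If $k<d$, some step function $u$ has
$$m(u)=0,\qquad \int\psi u\,d\mu\ne0, \tag{3}$$
since otherwise density would put $\psi$ in the span of $1,\dots,y^k$. Then $\omega_0\pm\lambda u\in\Omega^{(k)}$ for small $\lambda$. ∎

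## 3. An interval that does not know the relevance

### 3.1 The construction

Let $\mathbb P_n$ be the empirical measure. Write $\hat F$ and $F$ for the empirical and true distribution functions of $Z$. Put $\|u\|_V=\sup|u|+\operatorname{TV}(u)$ and
$$r_n=2\left[\frac{\log\{32(n+1)^3\}}{n}\right]^{1/2},\qquad \tau_n=(1+L+\log n)\,r_n=n^{-1/2+o(1)}.$$
We use the usual weighting residual with indicator test functions,
$$e_{\omega,z}=\{R\omega(Y)-(1-R)\}\,1(Z\le z).$$
Let $\hat\Omega_n$ contain those $\omega\in\Omega_n$ for which
$$|\mathbb P_ne_{\omega,z}|\le\tau_n\{\hat F(z)^{1/2}+r_n\}\qquad\text{for all }z\le\infty, \tag{4}$$
and define
$$\hat C_n=\big\{\mathbb P_n[R\{1+\omega(Y)\}\psi(Y)]+s:\ \omega\in\hat\Omega_n,\ |s|\le\tau_n\|\psi\|_V\big\}.$$

The endpoints solve two linear programs in the values of $\omega$ at the observed outcomes. They depend on $Z$ only through its ranks. The tolerance in (4) tightens in the lower tail of $Z$, which is what lets the interval exploit an edge.

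### 3.2 Coverage, and what is retained

**Proposition 3.1 (Finite-sample coverage).** *For every $P\in\mathcal P_n$ there is an event $\mathcal E_n$, of probability at least $1-1/n$, on which $\beta_0\in\hat C_n$. On that event each point of $\hat C_n$ is within $2\tau_n\|\psi\|_V$ of $\beta(\omega)$ for some $\omega$ in*
$$\mathcal N_n=\big\{\omega:\ 0\le\omega\le L,\ |Pe_{\omega,z}|\le2\tau_n\{F(z)^{1/2}+2r_n\}\text{ for all }z\le\infty\big\}. \tag{5}$$

*Proof.* Consider the sets $\{R=1,Y\in I,Z\le z\}$, $\{R=0,Z\le z\}$ and $\{Z\le z\}$, where $I$ is an upper half-line or $\mathbb R$. Their shatter coefficient on $m$ points is $s(m)\le(m+2)^2$.

The Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) state that, with probability at least $1-8s(2n)e^{-nr^2/4}$, all these sets $E$ satisfy
$$|\mathbb P_nE-PE|\le r\max(\mathbb P_nE,PE)^{1/2}.$$
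Let $\mathcal E_n$ be this event for $r=r_n$. Its probability is at least $1-1/n$, and on it $|\hat F^{1/2}-F^{1/2}|\le r_n$.

For a finite signed measure $\sigma$, the Jordan decomposition of $u$ and the layer-cake formula give $|\int u\,d\sigma|\le\|u\|_V\sup_I|\sigma(I)|$. Also $\|uv\|_V\le\|u\|_V\|v\|_V$. Hence on $\mathcal E_n$, for all $\omega\in\Omega_n$ and all $z$,
$$|(\mathbb P_n-P)e_{\omega,z}|\le\tau_n\{\hat F(z)^{1/2}+r_n\},\qquad |(\mathbb P_n-P)R(1+\omega)\psi|\le\tau_n\|\psi\|_V .$$
Exclusion gives $Pe_{\omega_0,z}=0$, so $\omega_0\in\hat\Omega_n$ and $\beta_0\in\hat C_n$. The triangle inequality gives the remaining claim. ∎

Along the drifting sequence,
$$D_\omega(z):=Pe_{\omega,z}=\int G(z-by)\,\Delta_\omega(dy).$$
For large $n$, every $\omega\in\mathcal N_n$ satisfies $\sup|D_\omega|\le6\tau_n$.

### 3.3 What no interval can exclude

If $\omega\ge0$ and $\Delta_\omega(\mathbb R)=0$, let $P_\omega$ be the law obtained by replacing $\omega_0\mu$ with $\omega\mu$, keeping $\mu$, $b$ and $G$. It agrees with $P$ on $\{R=1\}$. When $G$ has a density, the $\chi^2$-divergence of $P_\omega$ from $P$ is therefore
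$$\chi^2(\omega)=\int\frac{p_\Delta^2}{p_0}\,dz,$$
where
$$p_0(z)=\int g(z-by)\,\omega_0(y)\,\mu(dy),\qquad p_\Delta(z)=\int g(z-by)\,\Delta_\omega(dy).$$

**Lemma 3.1 (Two alternatives).** *Suppose $\omega_n^\pm\in\Omega_n$ preserve total mass and $n\chi^2(\omega_n^\pm)\to0$. Then every honest interval of level $1-\alpha$ contains both values $\beta(\omega_n^\pm)$ with $P$-probability at least $1-2\alpha-o(1)$.*

*Proof.* The divergence between the sample laws is $(1+\chi^2)^n-1\to0$, so their total variation distance vanishes. Coverage under each alternative transfers to $P$, and a union bound finishes the proof. ∎

All our lower bounds come from this lemma. They therefore hold even for an analyst who knows $b$, $G$ and $\mu$.

## 4. The staircase

### 4.1 Relation to earlier work

In Gaussian mixtures with a weak signal, it is known that the $j$th moment costs about $\rho^{-2j}$ observations (Bandeira, Rigollet and Weed, 2020). Moment matching is the standard route to lower bounds there, and gives the rate $\log\log n/\log n$ for a compactly supported mixing law in Wasserstein distance (Wu and Yang, 2020). We borrow both ideas.

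Faster rates at a singularity of a density are classical for location parameters (Ibragimov and Has'minskii, 1981). Optimizing a functional over all laws within a confidence band is the localization method of Ignatiadis and Wager (2022). The preprint arXiv:2612.39251 studies nonparametric instrumental regression under drifting operators, and finds that sufficiently mild weakness still allows consistent estimation.

What we add is the limiting confidence set itself, its collapse at an edge, and the exact constant of Section 5. All three are attained without a model for $Z$ given $Y$. Under (1) with smooth noise, it also turns out that no polynomial weakness is mild unless the target is a polynomial.

### 4.2 Three lemmas

For the rest of this section, Condition 2.1 holds and $\rho_n=n^{-a+o(1)}$ with $a>0$.

**Lemma 4.1 (Each moment costs one power of relevance).** *For every noise law and every $j\ge0$,*
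$$\sup_{\omega\in\mathcal N_n}\Big|\int y^j\,d\Delta_\omega\Big|=O(\tau_nb^{-j}).$$

**Lemma 4.2 (An edge reveals the whole law).** *If the noise has order $\kappa<\infty$ and $\kappa a<1$, then every sequence $\omega_n\in\mathcal N_n$ converges weakly to $\omega_0$ in $L^2(\mu)$.*

**Lemma 4.3 (Matched moments hide the rest).** *Let the noise have order $\kappa\le\infty$. If a fixed bounded $\omega\ge0$ satisfies $\int y^jd\Delta_\omega=0$ for $0\le j\le k$, then*
$$\chi^2(\omega)\le n^{-a\min(2k+2,\,\kappa)+o(1)}.$$

The proofs are in Appendix A.1. The two terms in the last minimum come from the first unmatched moment and from the observations that fall within a distance of order $b$ of the edge.

### 4.3 The limit of the best interval

**Theorem 4.1 (The staircase).** *Assume Condition 2.1 and $\rho_n=n^{-a+o(1)}$ with $a>0$. Fix an integer $k\ge0$ and $\delta>0$.*

*(i) For every noise law, if $2ka<1$, then $\hat C_n\subset[\underline\beta_k-\delta,\overline\beta_k+\delta]$ with probability tending to one.*

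*(ii) If the noise has order $\kappa<\infty$ and $\kappa a<1$, then $\hat C_n\subset[\beta_0-\delta,\beta_0+\delta]$ with probability tending to one.*

*(iii) If the noise has order $\kappa\le\infty$ and $a\min(2k+2,\kappa)>1$, then every honest interval of level $1-\alpha$ contains $[\underline\beta_k+\delta,\overline\beta_k-\delta]$ with probability at least $1-2\alpha-o(1)$.*

*In particular, suppose the noise has order $\kappa$, that $\kappa a>1$, and that $1/(2a)$ is not an integer. Then the endpoints of $\hat C_n$ converge in probability to those of $\mathcal I_{\lfloor1/(2a)\rfloor}$.*

*Proof.* For (i), Proposition 3.1 reduces the claim to showing that the distance from $\beta(\omega_n)$ to $\mathcal I_k$ vanishes for every sequence $\omega_n\in\mathcal N_n$. Each subsequence has a further subsequence converging weakly in $L^2(\mu)$, to some $\omega^*$ with values in $[0,L]$. Since $\tau_nb^{-k}\to0$, Lemma 4.1 gives $\omega^*\in\Omega^{(k)}$. Along that subsequence, $\beta(\omega_n)\to\beta(\omega^*)\in\mathcal I_k$.

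Part (ii) follows in the same way from Lemma 4.2.

For (iii), Proposition 2.1 supplies $\omega^\pm\in\Omega^{(k)}$ of bounded variation whose targets are within $\delta$ of the two endpoints. They belong to $\Omega_n$ for large $n$. Lemma 4.3 gives $n\chi^2(\omega^\pm)\to0$, and Lemma 3.1 applies.

The last assertion combines (i) with (iii), since $\hat C_n$ is honest with $\alpha=0$ and contains $\beta_0$ with probability tending to one. ∎

By part (i), smooth noise is the least favourable case: every noise law delivers at least as many moments.

### 4.4 Two consequences

**Corollary 4.1 (The critical relevance).** *In the setting of Theorem 4.1, let the noise have order $\kappa$ and let $1\le d\le\infty$.*

*(i) If $a\min(2d,\kappa)<1$, then $\hat C_n$ shrinks to $\beta_0$.*

*(ii) If $a\min(2d,\kappa)>1$, there is $c>0$ such that every honest interval has length at least $c$ with probability at least $1-2\alpha-o(1)$.*

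*(iii) If $2d\le\kappa$ and $2da<1$, then $\hat C_n$ has length at most $n^{-1/2+o(1)}\rho_n^{-d}$ with probability tending to one. For each $\delta>0$, every honest interval has length at least $n^{-1/2-\delta}\rho_n^{-d}$ with probability at least $1-2\alpha-o(1)$.*

*Proof.* Part (i) follows from Theorem 4.1(i) with $k=d$, or from Theorem 4.1(ii). For part (ii), choose a finite $k<d$ with $(2k+2)a>1$, and use Theorem 4.1(iii) and Proposition 2.1.

The upper bound in (iii) is Lemma 4.1. For the lower bound, take $u$ from (3) with $k=d-1$, scaled so that $\omega_0\pm u\in\Omega^{(k)}$. The divergence is quadratic in the perturbation, so Lemma 4.3 gives $\chi^2(\omega_0\pm\lambda u)\le\lambda^2n^{-2da+o(1)}$. Apply Lemma 3.1 with $\lambda=n^{-1/2+da-\delta/2}$. ∎

The order $n^{-1/2}/\rho$ in Bücker (2026) corresponds to $d=1$ and $\kappa\ge2$. Under Gaussian noise, the second moment of a bounded continuous outcome has critical relevance $n^{-1/4}$. An interior value of its distribution function cannot be learned at any polynomially vanishing relevance.

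Exponential noise errs in the other direction. At $\rho=n^{-3/4}$ the correlation of $Z$ with $Y$ is far below its sampling error, yet every target considered here is estimated consistently.

**Corollary 4.2 (The logistic model cannot be checked on the first step).** *In the setting of Theorem 4.1, let $Y$ be bounded, let the noise have order $\kappa$, and suppose $a\min(4,\kappa)>1$. Then there are fixed logistic odds $\omega_\gamma(y)=\exp(-\gamma_0-\gamma_Yy)$ such that the total variation distance between the sample laws under $P$ and $P_{\omega_\gamma}$ tends to zero.*

*Proof.* As $\gamma_Y$ varies, the mean of the normalized measure $e^{-\gamma_Yy}\mu(dy)$ sweeps out the interior of the convex hull of the support of $\mu$. That interior contains the mean of the normalized measure $\omega_0\mu$. Match the means, choose $\gamma_0$ to match the masses, and apply Lemma 4.3 with $k=1$. ∎

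Thus for $1/4<a<1/2$ and smooth noise, the relevance is above the parametric threshold, but no test of the logistic specification has asymptotic power above its level. An estimator that is consistent at the laws $P_{\omega_\gamma}$ converges under $P$ to $\beta(\omega_\gamma)$, whether or not that equals $\beta_0$.

### 4.5 An example in closed form

Let $Y$ be uniform on $[-1,1]$, with $\omega_0=1$, $L=2$ and $\psi(y)=1(y\le0)$. Put $N=2\lceil k/2\rceil+2$. Then
$$|\mathcal I_k|=\tfrac12\tan\{\pi/(2N)\}. \tag{6}$$

To see this, write $v=\omega-1$, so that $|v|\le1$ and $\beta-\beta_0=-\frac18\int v\operatorname{sgn}(y)\,dy$. The function $v^*(\cos\theta)=\operatorname{sgn}\sin N\theta$ is orthogonal to polynomials of degree at most $N-2$, so it is feasible.

Let $q$ be the odd polynomial of degree at most $N-3\le k$ that interpolates $\operatorname{sgn}$ at the nonzero sign changes of $v^*$, with $q=0$ if $N=2$. By Rolle's theorem, $\operatorname{sgn}-q$ changes sign exactly where $v^*$ does. Since $\int v\operatorname{sgn}=\int v(\operatorname{sgn}-q)$ for every feasible $v$, the functions $\pm v^*$ are extremal. Summing a Dirichlet kernel gives $|\int_0^1v^*|=\tan\{\pi/(2N)\}$, which proves (6).

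**Table 1.** Limiting length of the optimal interval at $\rho=n^{-a}$, from (6) and Theorem 4.1.

| Noise | $a=1.2$ | $0.75$ | $0.4$ | $0.3$ | $0.15$ | $0.09$ |
|---|---|---|---|---|---|---|
| Gaussian | 0.500 | 0.500 | 0.207 | 0.207 | 0.134 | 0.099 |
| Gamma, shape 3 | 0.500 | 0.500 | 0.207 | 0 | 0 | 0 |
| Exponential | 0.500 | 0 | 0 | 0 | 0 | 0 |

## 5. The price when relevance vanishes slowly

As $a\downarrow0$ the number of available moments diverges. For Gaussian noise the effective number is
$$k_n=\frac{\log n}{\log(\rho_n^{-2}\log n)},$$
and the moment bounds have an exact first-order form.

**Theorem 5.1 (Exact length).** *Assume Condition 2.1 and Gaussian noise, with $\rho_n=n^{-o(1)}$ and $\limsup\rho_n<1$. Suppose $\mu$ is supported on $[-1,1]$ and has a strictly positive Lipschitz density $f$ there, and that $\omega_0$ is Lipschitz. Let $\psi(y)=1(y\le t)$ with $|t|<1$, and put*
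$$c(t)=\pi(1-t^2)^{1/2}f(t)\,\omega_0(t)\Big\{1-\frac{\omega_0(t)}{L}\Big\}.$$
*Then the endpoints of $k_n(\hat C_n-\beta_0)$ converge in probability to $\pm c(t)$. For each $\delta\in(0,1)$, every honest interval of level $1-\alpha$ contains both points $\beta_0\pm(1-\delta)c(t)/k_n$ with probability at least $1-2\alpha-o(1)$.*

The proof is in Appendix A.2. The optimal length is therefore
$$\{2c(t)+o(1)\}\,\frac{\log\rho_n^{-2}+\log\log n}{\log n}.$$
Weakness enters through an additive logarithm, and at fixed $\rho$ it disappears from the leading term. In the constant, $f\omega_0$ is the density of the missing outcomes at $t$, and $1-\omega_0/L$ records the benefit of the bound on the odds. For the example of Section 4.5, $2c(0)=\pi/4$, in agreement with (6) for large $k$.

## 6. Discussion

A first-stage statistic of order $n\rho^2$ shows that the first step of the staircase has been reached. Under smooth noise the later steps are governed by $n\rho^4$, $n\rho^6$, and so on. A nonlinear target whose interval shrinks faster than these steps allow owes its precision to assumptions beyond those of Section 2. Conversely, a correlation screen can discard a variable whose edge would reveal the entire outcome law.

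The results have limits. They need a known bound on the odds, a target of bounded variation, and the additive form (1) for the statements about length. Covariates are not treated. The constants in (4) were chosen for a short finite-sample proof and will be conservative at ordinary sample sizes. Convergence in Theorem 5.1 is slow.

We have not determined the limit at the jumps of the staircase. Nor have we found the analogue of $c(t)$ for an unbounded outcome, although Theorem 4.1 covers that case.

## Appendix A. Proofs

### A.1 The lemmas of Section 4

*Proof of Lemma 4.1.* Choose a fixed $m\ge j$ such that $b^{m+1}\le\tau_n$ for large $n$.

The functionals $h\mapsto Eh^{(i)}(\nu)$, $0\le i\le m$, are linearly independent on $C_c^\infty(\mathbb R)$. Indeed, a linear relation would extend to complex exponentials by truncation. It would then make a polynomial times the characteristic function of $\nu$ vanish identically, although that function is nonzero near the origin.

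We can therefore choose $h\in C_c^\infty$ with $Eh^{(i)}(\nu)=j!\,1(i=j)$ for $i\le m$. Taylor's theorem gives
$$|Eh(x+\nu)-x^j|\le C|x|^{m+1}\qquad\text{for all }x.$$
Integration by parts gives
$$\Big|\int Eh(by+\nu)\,\Delta_\omega(dy)\Big|=\Big|\int h'D_\omega\,dz\Big|\le6\tau_n\|h'\|_1 .$$
Since $|\Delta_\omega|\le L\mu$ and $\mu$ has all moments, $b^j|\int y^jd\Delta_\omega|\le C(\tau_n+b^{m+1})\le 2C\tau_n$. ∎

*Proof of Lemma 4.2.* We have $G(z)\sim c'z^\kappa$ as $z\downarrow0$ for some $c'>0$, and $G(z)\le Cz_+^\kappa$ everywhere. For fixed $x$, it follows that $F(bx)=O(b^\kappa)$. By (5),
$$b^{-\kappa}|D_{\omega_n}(bx)|=O(\tau_nb^{-\kappa/2}+\tau_nr_nb^{-\kappa})\to0 .$$
By dominated convergence, $b^{-\kappa}G\{b(x-y)\}\to c'(x-y)_+^\kappa$ in $L^2(\mu)$. Every weak limit point $\omega^*$ therefore satisfies
$$\int(x-y)_+^\kappa\,\Delta_{\omega^*}(dy)=0\qquad\text{for all }x.$$

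Take an integer $m>\kappa$ and integrate in $x$ against $(x'-x)^{m-\kappa-1}1(x<x')$. The beta integral gives $\int(x'-y)_+^m\Delta_{\omega^*}(dy)=0$ for all $x'$. Fubini's theorem applies because $\mu$ has all moments. Differentiating $m$ times shows that the distribution function of $\Delta_{\omega^*}$ vanishes almost everywhere. Hence $\omega^*=\omega_0$, and weak compactness finishes the proof. ∎

*Proof of Lemma 4.3.* Write $\Delta=\Delta_\omega$. Since $|\Delta|\le C\omega_0\mu$, we have $|p_\Delta|\le Cp_0$. A set of values of $z$ therefore contributes to $\chi^2$ at most a constant times its probability. Call a quantity *negligible* if it is $O(n^{-q})$ for every $q$.

Fix $0<\eta<a/2$, and put $M=n^\eta$ and $x_n=bM$, so that $x_nM\to0$. Define
$$B=[-M,M]\ \text{ for smooth noise},\qquad B=[2x_n,M]\ \text{ for an edge}.$$
The complement of $B$ has negligible probability in the first case. In the second, its probability is at most $G(3x_n)=O(x_n^\kappa)$ plus a negligible term.

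Split $\Delta=\Delta_1+\Delta_2$ by restricting it to $\{|y|\le M\}$ and to the complement. Then
$$\int p_{\Delta_2}^2/p_0\le C|\Delta_2|(\mathbb R),$$
which is negligible. The moments of $\Delta_1$ up to order $k$ are minus those of $\Delta_2$, and are also negligible.

For $z\in B$ and $|x|\le x_n$ we have $\ell(z-x)\le C\ell(z)$ and $x_n\ell(z)\le C$. The bound on $g'/g$ then gives $g(z-x)\asymp g(z)$ uniformly. In particular, $p_0\ge cg$ on $B$. A Taylor expansion of $g(z-by)$ to order $k$ gives
$$|p_{\Delta_1}(z)|\le Cg(z)\big[\{x_n\ell(z)\}^{k+1}+\varepsilon_n\big],\qquad z\in B,$$
with $\varepsilon_n$ negligible. Up to negligible terms, the contribution of $B$ is thus at most
$$Cx_n^{2k+2}\int_B\ell^{2k+2}g\,dz .$$

For smooth noise the integral is bounded. For an edge it is at most
$$C+C\int_{2x_n}^1z^{\kappa-2k-3}\,dz\le C(1+x_n^{\kappa-2k-2})\log n.$$
In both cases $\chi^2(\omega)\le Cx_n^{\min(2k+2,\kappa)}\log n$. Since $\eta$ was arbitrary, the lemma follows. ∎

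### A.2 The exact length

For a $2\pi$-periodic function $u$ with mean zero, let $Ju$ be its periodic antiderivative with mean zero. The following is the periodic first-order case of Hörmander's (1954) extension of Bohr's inequality. We include a proof for completeness.

**Lemma A.1 (An asymmetric Bohr inequality).** *Let $M_1,M_2>0$ and $N\ge1$. If $-M_1\le u\le M_2$ and the Fourier coefficients of $u$ vanish for $|j|<N$, then*
$$\|Ju\|_\infty\le\frac\pi N\,\frac{M_1M_2}{M_1+M_2}.$$

*Proof.* Let $w$ be a square wave of period $2\pi/N$ with mean zero and values $M_2$ and $-M_1$. The maximum of $Jw$ is the stated bound.

Suppose $Ju(\theta_1)$ exceeds it, and translate $w$ so that $Jw$ peaks at $\theta_1$. Between consecutive troughs of $Jw$, the function $H=Jw-Ju$ is first nondecreasing and then nonincreasing. It is negative throughout the stretch containing $\theta_1$. So $\{H>0\}$ consists of $m\le N-1$ open arcs $(c_i-h_i,c_i+h_i)$.

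The trigonometric polynomial
$$T(\theta)=(-1)^{m-1}\prod_{i\le m}\{\cos(\theta-c_i)-\cos h_i\}$$
is positive on these arcs and nonpositive elsewhere, so $\int TH>0$. But $T$ has degree below $N$, and $H$ has no frequencies below $N$. This is a contradiction. Applying the same argument to $-u$ gives the lower bound. ∎

*Proof of Theorem 5.1.* Scale the noise to be standard normal, and put $\ell_n=\log(b^{-2}\log n)$. Then
$$k_n\to\infty,\qquad k_n=o(\log n),\qquad k_n\ell_n\sim\log n .$$
Write $t=\cos\theta_0$ with $0<\theta_0<\pi$, and define
$$A(\theta)=(\omega_0f)(\cos\theta)\,|\sin\theta|,\qquad B(\theta)=\{(L-\omega_0)f\}(\cos\theta)\,|\sin\theta| .$$
With $A_0=A(\theta_0)$ and $B_0=B(\theta_0)$, we have $c(t)=\pi A_0B_0/(A_0+B_0)$. Fix a small $\eta>0$.

*Step 1: the moments that are learned.* Let $\omega\in\mathcal N_n$ and $j\le K=\lfloor(1-\eta)k_n\rfloor$. The Hermite polynomials satisfy
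$$E\,\mathrm{He}_j(x+\nu)=x^j,\qquad |\mathrm{He}_j(z)|\le(|z|+j^{1/2})^j.$$
The first identity gives $b^j\int y^jd\Delta_\omega=\int\mathrm{He}_j\,dD_\omega$.

Put $M=4(\log n)^{1/2}$. Integration by parts, with $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$, bounds the integral over $[-M,M]$ by $6\tau_n(j+2)(2M)^j$. By the Cauchy–Schwarz inequality, the remainder is at most
$$L(2M)^j\operatorname{pr}(|\nu|>M-b)^{1/2}\le L(2M)^j/n .$$
Therefore, uniformly in $\omega$ and $j$,
$$\Big|\int y^jd\Delta_\omega\Big|\le C(j+2)\,\tau_n\,8^je^{j\ell_n/2}\le n^{-\eta/2+o(1)} .$$
The absolute coefficients of the Chebyshev polynomial $T_j$ sum to at most $3^j=n^{o(1)}$. Hence $|\int T_j\,d\Delta_\omega|\le n^{-\eta/3}$ for all $j\le K$ and large $n$.

*Step 2: the upper bound.* The even function
$$v(\theta)=\{(\omega-\omega_0)f\}(\cos\theta)\,|\sin\theta|$$
satisfies $-A\le v\le B$ and $\int_{-\pi}^\pi v\,e^{ij\theta}d\theta=2\int T_{|j|}\,d\Delta_\omega$. Let $u$ be $v$ minus its Fourier sum of order $K$. By Step 1, $\|u-v\|_\infty=o(1/k_n)$. Since $Ju$ is odd,
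$$\beta(\omega)-\beta_0=\Delta_\omega(\mathbb R)-\int_0^{\theta_0}v\,d\theta=-Ju(\theta_0)+o(1/k_n).$$

To localize at $\theta_0$, take $\zeta(\theta)=[\{1+\cos(\theta-\theta_0)\}/2]^m$. Choose the fixed integer $m$ so large that $\zeta A\le A_0+\eta$ and $\zeta B\le B_0+\eta$ everywhere. For large $n$,
$$-A_0-2\eta\le\zeta u\le B_0+2\eta,$$
and $\zeta u$, $\zeta Ju$ and $\zeta'Ju$ have no frequencies below $K-m$. Comparing derivatives and means gives
$$\zeta Ju=J(\zeta u)+J(\zeta'Ju).$$
Two applications of Lemma A.1 show that the last term is $O(K^{-2})$. Evaluating at $\theta_0$, where $\zeta=1$, and using the lemma again gives
$$|Ju(\theta_0)|\le\frac{\pi}{K-m}\,\frac{(A_0+2\eta)(B_0+2\eta)}{A_0+B_0+4\eta}+O(K^{-2}).$$
As $\eta$ is arbitrary,
$$\limsup_n\ k_n\sup_{\omega\in\mathcal N_n}|\beta(\omega)-\beta_0|\le c(t).$$
Proposition 3.1 transfers this bound to $\hat C_n$.

*Step 3: alternatives that nearly attain the bound.* We construct a rapid square wave under a polynomial envelope.

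For the envelope, let $E(\theta)=\min\{A(\theta)/A_0,B(\theta)/B_0\}$. The function $\min\{E(\theta)/\sin^2\theta,\ 1/\sin^2\theta_0\}$ extends to a positive continuous function of $\cos\theta$ on $[-1,1]$. Approximating it from below gives a fixed polynomial $q$ such that $\zeta(\theta)=q(\cos\theta)\sin^2\theta$ satisfies
$$0\le\zeta\le E,\qquad \zeta(\theta_0)\ge1-\eta .$$
Let $m$ now denote the degree of this trigonometric polynomial.

For the wave, let $w$ be even and $2\pi$-periodic, equal to $B_0$ on $|x|\le\pi A_0/(A_0+B_0)$ and to $-A_0$ on the rest of $[-\pi,\pi]$. It has mean zero, and $W=Jw$ is odd with extreme values $\pm c(t)$.

The wave must stay even and switch exactly at $\theta_0$, so we adjust its phase. For $0\le s\le1/2$ put
$$\xi_s(\theta)=\theta+2\arctan\frac{s\sin\theta}{1-s\cos\theta},\qquad\text{so that}\qquad e^{i\xi_s(\theta)}=\frac{e^{i\theta}-s}{1-se^{i\theta}} .$$
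Fix an integer $m'$ with $m'\{\xi_{1/2}(\theta_0)-\theta_0\}\ge2\pi$. Let
$$N=\lceil(1+2\eta)k_n\rceil,\qquad \phi(\theta)=N\theta+m'\xi_s(\theta),\qquad u=\zeta\cdot(w\circ\phi).$$
By continuity, $s$ can be chosen to make $W\{\phi(\theta_0)\}$ equal to either of $\pm c(t)$. The function $u$ is even, and $-A\le u\le B$.

On the unit circle, $e^{i\phi}$ is $z^N$ times a function analytic in the closed disc. Its positive powers therefore have only frequencies at least $N$, and its negative powers only frequencies at most $-N$. Substituting into the Fourier series of $w$, which has no constant term, shows that $u$ has no frequencies below $N-m$.

Uniformly in $s$, we have $\phi'=N+O(1)$ and $\phi''=O(1)$. Integrating by parts twice, using $W(0)=0$ and the boundedness of $JW$, gives
$$\int_0^{\theta_0}u\,d\theta=\frac{\zeta(\theta_0)\,W\{\phi(\theta_0)\}}{N}+O(N^{-2}). \tag{7}$$

For the two choices of $s$, define
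$$\omega_n^\pm(\cos\theta)=\omega_0(\cos\theta)+\frac{u(\theta)}{f(\cos\theta)\sin\theta},\qquad 0<\theta<\pi,$$
extended constantly from the ends of the interval. These odds lie in $[0,L]$. The perturbation is a fixed function of bounded variation times a wave with $O(N)$ jumps. So $\operatorname{TV}(\omega_n^\pm)=O(k_n)=o(\log n)$, and $\omega_n^\pm\in\Omega_n$ for large $n$.

The odds $\omega_n^\pm$ match the moments of $\omega_0\mu$ through order $K'=N-m-1\ge(1+\eta)k_n$. By (7), their targets lie on opposite sides of $\beta_0$, each at distance at least
$$\frac{(1-\eta)c(t)+o(1)}{(1+2\eta)k_n}.$$

*Step 4: the alternatives cannot be detected.* We use the Hermite bound for Gaussian mixtures, as in Wu and Yang (2020). Let $\Delta$ be either perturbation, and let $\bar y$ be the mean of the missing outcomes. Jensen's inequality gives $p_0(z+b\bar y)\ge cg(z)$, since $b$ is bounded. The Hermite generating function gives
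$$p_\Delta(z+b\bar y)=g(z)\sum_{j>K'}\frac{b^j\,\mathrm{He}_j(z)}{j!}\int(y-\bar y)^j\,d\Delta .$$
By orthogonality,
$$\chi^2(\omega_n^\pm)\le C\sum_{j>K'}\frac{(2b)^{2j}}{j!}\le C\Big(\frac{4eb^2}{K'}\Big)^{K'}.$$
Now $\log(K'/b^2)=\ell_n-\log\ell_n+O(1)\sim\ell_n$, so the right side is at most $n^{-1-\eta+o(1)}$.

Lemma 3.1 applies, and letting $\eta\downarrow0$ proves the lower bound for every honest interval. Applied to $\hat C_n$ with $\alpha=0$, and combined with Step 2, it gives the convergence of the endpoints. ∎
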